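# Smoothing, k-Means and a √k Barrier for Spectral Embedding of k-Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Charikar, Krishnaswamy and Sinop gave an $O(k)$ approximation for spectrally embedding $k$ disjoint normalized cliques into a graph, by running k-means on a smoothed resistive embedding. They asked whether many steps of smoothing and $O(k)$ clusters give a polylogarithmic factor. We show that they do not. For every constant $C\ge2$ and all large $k$, we construct a weighted regular graph on which every *optimal* k-means solution with between $2k$ and $Ck$ clusters loses a factor $\Omega(\sqrt k)$. This holds for any amount of smoothing, and for every non-trivial embedding given by a function of the Laplacian. If k-means is only solved to within a factor $1+\varepsilon$, the loss can be $\Omega(\varepsilon k)$.

We also show that the exponent $1/2$ is the right one. On every connected, lazy, regular graph with $\log(n/\lambda_2)=k^{o(1)}$, after a suitable number of smoothing steps, every optimal k-means solution with at least $2k$ clusters loses a factor of at most $k^{1/2+o(1)}$. With a bounded number of steps, the loss can still be $\Omega(k)$.

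## 1 Introduction

Spectral clustering maps the vertices of a graph to points using the spectrum of the Laplacian, and then runs k-means. Awasthi, Charikar, Krishnaswamy and Sinop [1] proposed an objective to describe the partitions that such methods look for. In this paper we determine how well these methods can optimize it.

Formally, for a partition $\Gamma$ of the vertices, let $K_\Gamma$ be the Laplacian of the union of normalized cliques on its parts. The *value* of $\Gamma$ in a graph with Laplacian $L$ is the largest $\lambda$ with $L\succeq\lambda K_\Gamma$. The goal is to find a $k$-partition of maximum value, which we denote by $\mathsf{OPT}_k$.

The algorithm of [1] projects the resistive embedding onto the bottom $k$ eigenvectors, smooths it with $\tau$ steps of the random walk, and runs k-means. It can be applied to the graph or to the solution of an SDP relaxation, and it loses a factor $O(k)$. The analysis uses at most one step of smoothing. Remark 4.4 of [1] asks whether more steps give a factor $\mathrm{polylog}(k)$ with $O(k)$ parts, and the conclusion of that paper suggests that they should help in reaching a constant.

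Our main example rules this out for the algorithm, even with an exact k-means solver (Section 4). For $2k\le\bar m\le k^2/12000$, we construct one graph on which every optimal k-means solution with between $2k$ and $\bar m$ parts loses a factor $\Omega(k/\sqrt{\bar m})$. The graph has only three eigenvalues (Section 3), so the bound holds whenever the Gram matrix of the embedding is a function of $L$ that is not constant on the nonzero spectrum. This includes Laplacian eigenmaps, diffusion maps and the resistive embedding with any amount of smoothing. Solving the SDP first does not help, because the graph is its own unique optimal SDP solution.

Other parameters in the same construction show that the $O(k)$ analysis is tight for approximate solvers (Section 4.1). For any $\tau$ and up to $k^2/8$ parts, the value that the algorithm certifies is off by $\Omega(k)$, and some $(1+\varepsilon)$-approximate k-means solution really does lose $\Omega(\varepsilon k)$.

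Finally, in Section 5 we show that the exponent $1/2$ in our lower bound cannot be increased. Let the graph be connected, regular and lazy, and let $\Lambda=\ln(2n/\lambda_2)$. After $\lceil\Lambda/\lambda_{k+1}\rceil$ steps of smoothing, every optimal k-means solution with at least $2k$ parts loses at most $k^{1/2+1/p}\,O(\Lambda)^{p+5}$, for every integer $p\ge1$. This is $k^{1/2+o(1)}$ when $\Lambda=k^{o(1)}$, as it is in our examples. Multiple steps are needed for this gain: with a bounded number, exact k-means can lose $\Omega(k)$ (Section 4.2).

Our lower bounds concern the method, and are not hardness results for the objective. Our upper bound concerns exact k-means optima, and is not a polynomial-time algorithm.

### 1.1 Related Work

The closest work is [1]. Its $\Omega(k)$ integrality gap has $k+1$ vertices, so it disappears when one extra part is allowed. Clustering under spectral norm assumptions was studied by Kumar and Kannan [7] and by Awasthi and Sheffet [2]. Sinop [13] rounds a $k$-dimensional subspace at squared spectral distance $\varepsilon$ from a partition to a partition at squared distance $O(\sqrt\varepsilon)$. He also points out that k-means procedures are vulnerable to errors adding up over $k$ directions, which is the effect we use in Section 4.1. His algorithm does not run k-means, and our lower bounds do not apply to it.

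### 1.2 Spectral clustering and k-means

Guarantees for k-means on spectral embeddings usually assume an eigenvalue gap and treat the solver as a black box [12, 6]. Powers of the adjacency matrix are analyzed in [3] as a way to approximate the eigenvectors. Guattery and Miller [5] gave graphs on which spectral separators are poor.

Our upper bound assumes no gap, and by Section 4.1 it cannot treat the solver as a black box. We show that a partition of low value can be made cheaper by cutting many clusters in two and sending one side of each to new centers. The cost of these cuts is bounded by a rank times an energy, in the spirit of the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan [8]. We also use the filtering of Lin and Vitter [10], the sensitivities of Langberg and Schulman [9], and outlier removal by a volume argument as in Dunagan and Vempala [4].

## 2 Preliminaries

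### 2.1 Linear Algebra

We write $M\bullet N=\mathrm{Tr}(MN)$ and $M(x)=x^TMx$. The all-ones matrix is $J$. A matrix is *stochastic* if it is nonnegative and its rows sum to 1. For weights $\pi$ on a set $V$, let $\pi(V)=\sum_i\pi_i$ and $\|x\|_\pi^2=\sum_i\pi_ix_i^2$.

### 2.2 Graphs

All graphs are weighted, connected, regular and lazy. That is, a graph on $V=[n]$ is an irreducible symmetric stochastic matrix $A\succeq0$. Its Laplacian $L=I-A$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1$ and orthonormal eigenvectors $\psi_j$.

A *filter* is a function $h\ge0$ on the spectrum of $L$. It defines the embedding with Gram matrix $h(L)$. It is *trivial* if it is constant on the nonzero eigenvalues, in which case all pairwise distances are equal. The embedding of [1] after $\tau$ steps has Gram matrix
$$G_\tau=\sum_{j=2}^k\frac{(1-\lambda_j)^{2\tau}}{\lambda_j}\,\psi_j\psi_j^T .$$
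As in [1, Section 7], we count the constant vector among the $k$ eigenvectors. If $k\ge2$ and $\lambda_k<\lambda_{k+1}$, then $G_\tau$ comes from a non-trivial filter.

The SDP of [1] maximizes $\lambda$ subject to $L\succeq\lambda(I-X)$, where $X\succeq0$ is stochastic, $\mathrm{Tr}X=k$, and $X_{ij}\le X_{ii}$ for all $i,j$.

### 2.3 Partitions

An $m$-partition has exactly $m$ nonempty parts. The matrix $K_\Gamma$ is the projection onto the vectors that sum to zero on every part. We write $\mathrm{val}(\Gamma)=\max\{\lambda:L\succeq\lambda K_\Gamma\}$. Refining a partition does not decrease its value, and $\mathsf{OPT}_k\le\lambda_{k+1}$.

For points $v_i$ with Gram matrix $G$, the k-means cost of $\Gamma$ is $K_\Gamma\bullet G=\sum_{C\in\Gamma}\sum_{i\in C}\|v_i-\mu_C\|^2$, where $\mu_C$ is the mean of $C$. We use two standard facts.

* **(F1)** Merging $C$ and $C'$ raises the cost by
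$$\frac{|C||C'|}{|C|+|C'|}\|\mu_C-\mu_{C'}\|^2=\min_z\Big(|C|\|\mu_C-z\|^2+|C'|\|\mu_{C'}-z\|^2\Big).$$
* **(F2)** Splitting a part into $r$ pieces whose means have pairwise squared distances at least $D$ lowers the cost by at least $\frac1r\binom r2D=(r-1)D/2$.

## 3 Graphs with Three Eigenvalues

Fix integers $2\le s\le d$ and $u\ge1$ with $k=s+d\ge6$. Fix reals $0<\delta\le1/2$ and $2\delta/u\le\gamma\le1/2$. We index the coordinates of $\mathbb R^k$ by $s$ *hubs* $b$ and $d$ *spokes* $a$. Each vertex is labeled by a probability vector in $\mathbb R^k$:

* For each hub $b$, there is a block of $ud$ vertices labeled $\mathbf e_b$.
* For each spoke $a$, there is a block of $us$ vertices labeled $\mathbf e_a$.
* For each pair $(b,a)$, there is one *link* vertex labeled $(1-\delta)\mathbf e_b+\delta\mathbf e_a$.

Thus $n=(2u+1)sd$. Let $B\in\mathbb R^{n\times k}$ have the labels as rows. Let $Q=(B^TB)^{-1}$, and let $P=BQB^T$ be the projection onto the column span of $B$, which contains the constants. Define
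$$A=(1-\gamma-c)P+\gamma\frac Jn+cI,\qquad c=\frac{\gamma(k-1)}{n-k}\le\frac14 .$$

Let $W$ be the diagonal matrix of block sizes. The blocks contribute $W$ to $B^TB$, and by Jensen's inequality the links contribute at most $W$. Hence
$$\tfrac12W^{-1}\preceq Q\preceq W^{-1}. \tag{1}$$

**Lemma 3.1.** *The matrix $A$ has the following properties.*

*(a) It is a graph. Its Laplacian has eigenvalues $0$, $\gamma$ and $1-c$, with multiplicities $1$, $k-1$ and $n-k$.*

*(b) $\mathsf{OPT}_k\ge1/3$.*

*(c) If $\gamma\ge6\delta$, or if $s=d$ and $\delta=1/2$, then $X=A$ is the unique optimal SDP solution.*

*(d) Under a filter $h$, an $m$-partition $\Gamma$ costs $\big(h(\gamma)-h(1-c)\big)K_\Gamma\bullet P+h(1-c)(n-m)$.*

*(e) If $m\le sd$, every $m$-partition that maximizes $K_\Gamma\bullet P$ has value at most $5\gamma$.*

*Proof.* (a) Put $\alpha=u+(1-\delta)^2$, $\beta=u+\delta^2$ and $\kappa=\delta(1-\delta)$. Then
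$$B^TB=\begin{pmatrix}d\alpha I&\kappa J\\ \kappa J&s\beta I\end{pmatrix},\qquad
Q=\begin{pmatrix}\frac{I}{d\alpha}&0\\0&\frac{I}{s\beta}\end{pmatrix}+\frac{\kappa}{sd(\alpha\beta-\kappa^2)}\begin{pmatrix}\frac\kappa\alpha J&-J\\-J&\frac\kappa\beta J\end{pmatrix}.$$
Since $\alpha\beta-\kappa^2\ge u^2+u/2$, every entry of $Q$ is at least $-2\delta/(un)\ge-\gamma/n$. Entries of $P$ are averages of entries of $Q$, so $A$ is nonnegative. The rest follows from
$$L=\gamma(P-J/n)+(1-c)(I-P).$$

(b) Let $\Gamma$ consist of the $k$ blocks, with each link $(b,a)$ added to the block of $b$. For $x=B\xi$,
$$K_\Gamma(x)\le\delta^2\sum_{b,a}(\xi_b-\xi_a)^2\le\frac{2\delta^2}{u}W(\xi)\le\frac\gamma2\|x\|^2 .$$
If $x_1,x_2$ lie in the eigenspaces of $\gamma$ and $1-c$, it follows that $K_\Gamma(x_1+x_2)\le\gamma\|x_1\|^2+2\|x_2\|^2\le3L(x_1+x_2)$.

(c) The choice of $c$ gives $\mathrm{Tr}A=k$. For feasibility it then suffices to show $P_{ij}-P_{ii}\le c$. Let $y$ be $Q$ times the label of $i$, so that $P_{ij}$ is at most the largest coordinate of $y$. If $i$ is in a block, this coordinate equals $P_{ii}$.

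If $i=(b,a)$, the largest coordinate is $y_b$ or $y_a$, and $P_{ii}=(1-\delta)y_b+\delta y_a\ge0$. When $s=d$ and $\delta=1/2$, we have $y_a=y_b$ and are done. When $\gamma\ge6\delta$, we use $y_a\le\frac{\delta}{us}$ and $y_b-y_a\le\frac1{ud}+\frac{2\delta}{un}\le\frac2{us}$ to get
$$P_{ij}-P_{ii}\le\max\{y_a,\ \delta(y_b-y_a)\}\le\frac{2\delta}{us}\le\frac{\gamma}{3us}\le c .$$
So $X=A$ is feasible with $\lambda=1$. Taking traces in $L\succeq\lambda(I-X)$ gives $\lambda\le1$, with equality only if $X=A$.

(d) This follows from the formula for $L$, since $K_\Gamma J=0$ and $\mathrm{Tr}K_\Gamma=n-m$.

(e) Make $m-1$ links singletons and put all other vertices in one part. By (1), the spoke blocks alone give $K_\Gamma\bullet P\ge(d-1)/2\ge(k-1)/5$. So a maximizer has $K_\Gamma(x)\ge1/5$ for some unit vector $x$ in the $\gamma$-eigenspace. □

By (d), smoothing has no effect on the k-means problem in these graphs. Every non-trivial filter asks us either to minimize or to maximize $K_\Gamma\bullet P$.

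## 4 Ω(√k) Lower Bound for Every Spectral Embedding

In this section we prove our main lower bound.

**Theorem 4.1.** *Let $2k\le\bar m\le k^2/12000$. There is a graph on $O(\bar m)$ vertices with $\mathsf{OPT}_k\ge1/3$, which is its own unique optimal SDP solution, such that the following holds. For every non-trivial filter and every $m\in[2k,\bar m]$, every $m$-partition $\Gamma$ of minimum k-means cost has*
$$\mathrm{val}(\Gamma)\le270\sqrt{\bar m}/k .$$
*In particular, this holds for $G_\tau$, for every $\tau\ge0$.*

The partition of Lemma 3.1(b) groups the links by hub. But hub blocks are large, so hub coordinates are short in the embedding. Once $\delta$ exceeds about $\sqrt{s/d}$, k-means prefers to group the links by spoke.

*Proof.* Take $u=1$, $s=\lceil4\bar m/k\rceil$, $d=k-s$, $\delta=3\sqrt{s/d}$ and $\gamma=6\delta$. Then $d\ge k/2$, $sd\ge2\bar m$ and $s/d\le9\bar m/k^2$. So $\gamma\le54\sqrt{\bar m}/k\le1/2$, and Lemma 3.1 applies. By parts (d) and (e), it remains to show that a minimizer $\Gamma$ of $K_\Gamma\bullet P$ has value at most $5\gamma$.

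Divide the vertices into $2d+1$ *sites*: the $d$ spoke blocks, the $d$ *fibers* $\{(b,a):b\text{ a hub}\}$, and the union of all hub blocks. We claim that every part of $\Gamma$ lies inside one site.

Suppose instead that cutting the parts along the sites gives $m+r$ pieces, with $r\ge1$. The spoke coordinates of the labels are constant on each site, and any two sites differ by at least $\delta$ in one of them. By (1), means of pieces in different sites are at squared distance at least $\delta^2/(2s)=9/(2d)$. By (F2), the cut saves at least $9r/(4d)$.

We now return to at most $m$ pieces. If the hub site has more than $s$ pieces, replace them by the $s$ hub blocks, which have cost zero. After that, as long as there are more than $m\ge2d+s$ pieces, some spoke block or fiber contains two of them, and we merge those two. In a spoke block this is free. In a fiber, by (1) and (F1), merging $C$ and $C'$ costs at most
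$$\frac{|C||C'|}{|C|+|C'|}\cdot\frac1d\Big(\frac1{|C|}+\frac1{|C'|}\Big)=\frac1d .$$
At most $r$ merges are needed, so the result is cheaper than $\Gamma$. Refining it to exactly $m$ parts does not raise its cost. This contradiction proves the claim.

Consider the vectors $x^b=B\mathbf e_b$ for the hubs $b$. They satisfy $L(x^b)\le\gamma\|x^b\|^2\le2\gamma d$. A part $C$ inside a fiber contributes $(1-\delta)^2(|C|-1)$ to $\sum_bK_\Gamma(x^b)$, and the $sd$ links lie in at most $m\le sd/2$ parts. Since $\delta\le1/12$,
$$\mathrm{val}(\Gamma)\le\frac{\sum_bL(x^b)}{\sum_bK_\Gamma(x^b)}\le\frac{2\gamma sd}{(1-\delta)^2sd/2}\le5\gamma. \qquad\square$$

### 4.1 Ω(k) Lower Bound for Approximate k-Means

The algorithm of [1] uses an approximate k-means solver. Along with $\Gamma$ it reports a certified value, which is at most $(2\tau+K_\Gamma\bullet G_\tau)^{-1}$.

**Theorem 4.2.** *For every even $k\ge6$ there is a graph on $\mathrm{poly}(k)$ vertices with $\mathsf{OPT}_k\ge1/3$, which is its own unique optimal SDP solution, such that the following holds for every $m\le k^2/8$.*

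*(a) For every $\tau\ge0$ and every $m$-partition $\Gamma$, we have $2\tau+K_\Gamma\bullet G_\tau\ge k/32$.*

*(b) For every filter and every $\varepsilon\in(0,1]$, some $m$-partition has cost within a factor $1+\varepsilon$ of the minimum and value at most $512/(\varepsilon k)$.*

*Proof.* Take $s=d=k/2$, $\delta=1/2$, $u=k^3$ and $\gamma=1/u$. By (1), distinct links are at squared distance at least $1/(4ud)$ under $P$. Applying (F2) to the links in each part gives
$$K_\Gamma\bullet P\ge\frac{d^2-m}{8ud}\ge\frac{\gamma k}{32}.$$
Hence $2\tau+K_\Gamma\bullet G_\tau\ge2\tau+(1-2\tau\gamma)k/32\ge k/32$, which is (a).

For (b), Lemma 3.1(d) and (e) handle the filters with $h(\gamma)\le h(1-c)$. Otherwise, start from a minimizer of $K_\Gamma\bullet P$, and let $j=\lfloor\varepsilon k^2/128\rfloor$. If $j=0$, the claimed bound exceeds 1 and there is nothing to prove.

Fix two hubs $b,b'$. Since $ud/m>j$, some part $C$ has more than $j$ vertices of block $b$, and some part $C'$ has more than $j$ vertices of block $b'$. If $C\ne C'$, move $j$ vertices of block $b$ from $C$ to $C'$. The squared diameter under $P$ is at most $2/(ud)=4\gamma/k$, so $K_\Gamma\bullet P$ grows by at most $\varepsilon\gamma k/32$. By Lemma 3.1(d), the resulting partition is within a factor $1+\varepsilon$ of optimal. For $x=B\mathbf e_b$, it has $K_\Gamma(x)\ge j/2$, while $L(x)\le k$. Its value is therefore at most $2k/j\le512/(\varepsilon k)$. □

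### 4.2 Smoothing for Few Steps

The same exchange argument shows that an exact solver alone does not improve on $O(k)$.

**Proposition 4.3.** *Let $\tau_0\ge0$ and $2k\le\bar m\le k^2/(20\cdot4^{\tau_0})$. There is a graph with $\mathsf{OPT}_k\ge1/2$ such that, for all $\tau\le\tau_0$ and $m\in[k,\bar m]$, every $m$-partition of minimum cost under $G_\tau$ has value at most $18\cdot4^{\tau_0}\bar m/k^2$.*

*Proof.* Let $s=\lceil4\bar m/k\rceil$, $d=k+1-s$ and $\gamma=4^{\tau_0}s/d\le9\cdot4^{\tau_0}\bar m/k^2<1/2$. On $[s]\times[d]$, take
$$L=\gamma\,(I-J/s)\otimes I+\tfrac12\,I\otimes(I-J/d).$$
The partition into $s$ rows has value $1/2$. The bottom $k$ eigenvalues are $0$, then $\gamma$ ($s-1$ times), then $1/2$ ($d-1$ times). All others equal $1/2+\gamma$.

Under $G_\tau$, means of subsets of different columns are at squared distance at least $4^{1-\tau}/s$. Merging two subsets of one column costs at most $1/(\gamma d)=4^{-\tau_0}/s$. Since $m\ge d$, cutting and merging as before shows that every part of an optimal partition lies inside a column. The row indicators $x^b$ then have $\sum_bK_\Gamma(x^b)=sd-m\ge sd/2$ and $\sum_bL(x^b)\le\gamma sd$. So the value is at most $2\gamma$. □

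## 5 Smoothing for Many Steps and a Matching Upper Bound

We now show that the exponent in Theorem 4.1 is tight for $\bar m=O(k)$.

**Theorem 5.1.** *There is an absolute constant $C_0$ such that the following holds. Let $A$ be a graph as in Section 2.2, and let $k\ge2$ and $2k\le m<n$. Put $\Lambda=\ln(2n/\lambda_2)$ and $\tau=\lceil\Lambda/\lambda_{k+1}\rceil$. Then every $m$-partition $\Gamma$ of minimum k-means cost under $G_\tau$ satisfies, for every integer $p\ge1$,*
$$\mathrm{val}(\Gamma)\ \ge\ \frac{\lambda_{k+1}}{k^{1/2+1/p}\,(C_0\Lambda)^{p+5}} .$$

Recall that $\lambda_{k+1}\ge\mathsf{OPT}_k$. If $\Lambda=k^{o(1)}$, letting $p$ grow slowly gives a loss of $k^{1/2+o(1)}$.

The rest of this section proves the theorem. Note that $\Lambda\ge2$. We set
$$\eta=\lambda_2/n,\qquad t=\Lambda\,k^{1/p}(2000\Lambda)^p .$$

### 5.1 Random Walks of Low Rank

A walk can be truncated in its spectrum without creating negative entries.

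**Lemma 5.2.** *Let $Y$ be stochastic and reversible with respect to positive weights $\omega$, with eigenvalues $1=\rho_1>\rho_2\ge\dots\ge\rho_n\ge0$. Let $\varepsilon\ge\rho_{q+1}\,\omega(V)/\min_a\omega_a$. Then the matrix $\tilde Y$ with the same eigenvectors and with eigenvalues $1,\frac{\rho_2}{1+\varepsilon},\dots,\frac{\rho_q}{1+\varepsilon},0,\dots,0$ is stochastic.*

*Proof.* Take the eigenvectors $\varphi_j$ to be $\omega$-orthonormal. Then
$$(1+\varepsilon)\frac{\tilde Y_{ab}}{\omega_b}=\frac{Y_{ab}}{\omega_b}+\frac{\varepsilon}{\omega(V)}-\sum_{j>q}\rho_j\varphi_j(a)\varphi_j(b).$$
The last sum is at most $\rho_{q+1}/\min_a\omega_a$, because $\sum_j\varphi_j(a)^2=1/\omega_a$. □

A walk of low rank gives a small set of centers. The rank bound in the next proof is known in other settings (see [11]), and the second step is filtering [10].

**Lemma 5.3.** *Let $Y$ be an $n\times n$ stochastic matrix of rank at most $q$. Given points $y_i$ and $y_b'$, let $c_i=\sum_bY_{ib}\|y_i-y'_b\|^2$. There is a set $Z$ of at most $3q/2$ points with $\mathrm{dist}(y_i,Z)^2\le12c_i$ for all $i$.*

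*Proof.* Give $y_b'$ the mass $\max_iY_{ib}$, attained in row $i(b)$. The total mass is the trace of the matrix whose $b$th row is row $i(b)$ of $Y$. That matrix is stochastic and has rank at most $q$, so its trace is at most $q$.

By Markov's inequality, the closed ball of radius $\sqrt{3c_i}$ around $y_i$ has mass at least $2/3$. Choose disjoint balls greedily in increasing order of $c_i$, and let $Z$ consist of their centers. □

Apply Lemma 5.2 to $A^\tau$, with uniform weights, $q=k$ and $\varepsilon=\lambda_2$. This is allowed because $(1-\lambda_{k+1})^\tau\le e^{-\Lambda}$. We obtain a symmetric stochastic matrix $S$ of rank at most $k$ that commutes with $L$.

Let $\mathcal L=(2\Lambda/\lambda_{k+1})L$. Its second eigenvalue is at least $4\lambda_2$, and its $(k+1)$st is at least 4. Comparing eigenvalues gives $I-S\preceq(\tau+1)L\preceq\mathcal L$, that is,
$$\sum_{i,b}S_{ib}(x_i-x_b)^2\le2\mathcal L(x)\qquad\text{for all }x. \tag{2}$$
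The matrix $G=S\mathcal L^\dagger S$ is a positive multiple of $G_\tau$. From now on, the points $v_i$ have the pairwise distances given by $G$, and $\Gamma$ is an optimal $m$-partition for them.

### 5.2 A Necessary Condition for Optimality

A *random split* selects some parts $C$ of $\Gamma$ and divides each at random into two nonempty sides $C^+$ and $C^-$. Its *Laplacian* $N$ puts weight $\Pr[i,j\text{ are separated}]/|C|$ on each pair $i,j$ in a selected part $C$. Note that $N_{ii}\le1$.

**Lemma 5.4.** *For every random split and every finite nonempty set of points $Z$,*
$$N\bullet G\le\sum_iN_{ii}\,\mathrm{dist}(v_i,Z)^2+400|Z| .$$

*Proof.* We first show that each part beyond the first $2k$ lowers the optimal cost by at most 400. By (2), $\sum_{i,b}S_{ib}\|v_i-v_b\|^2\le2\mathcal L\bullet G\le2k$. So Lemma 5.3 gives a set $Z_0$ of at most $3k/2$ centers with cost at most $24k$.

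An optimal partition with more than $2k$ parts then also costs at most $24k$, and the triangle inequality gives $\sum_C|C|\,\mathrm{dist}(\mu_C,Z_0)^2\le96k$. More than $3k/2$ of its parts contribute at most 192 each to this sum. Two of them have the same nearest center, and by (F1) merging them costs at most 384.

Now, in each selected part $C$, keep one side, chosen with probability proportional to its size. Send each vertex of the other side to its nearest point of $Z$. Vertex $i$ is sent away with probability $N_{ii}$. The normalized clique on $C$ has weight $1/|C|$ on every pair. Given the split, the clique on the kept side has expected weight $1/|C|$ on unseparated pairs and 0 on the others. So the expected cost changes by at most $-N\bullet G+\sum_iN_{ii}\,\mathrm{dist}(v_i,Z)^2$. The new partition has at most $m+|Z|$ parts, so this change is at least $-400|Z|$. □

The next lemma separates $G$ into a short-range part $M$ and a remainder. New centers can be paid for out of the diagonal of $M$, while the remainder accounts for any vector of low energy.

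**Lemma 5.5.** *Let $\pi\in[\eta,2]^V$ with $\pi(V)\ge1$. There is a symmetric nonnegative matrix $M$, with rows in the range of $S$, such that the following hold for every $x$ with $\mathcal L(x)=1$.*

*(a) $\sum_{i,j}\pi_i\pi_jM_{ij}(x_i-x_j)^2\le27t^2$.*

*(b) $\eta\,\mathrm{Tr}M\le2t$.*

*(c) $N\bullet(G-M)\ge N(x)/9-t$ for every Laplacian $N$ with $N_{ii}\le\pi_i$ for all $i$.*

*(d) Some finite set $Z$ has $\sum_i\pi_i\,\mathrm{dist}(v_i,Z)^2+400|Z|\le\sum_i\pi_iM_{ii}+t$.*

We prove it in Appendix A.

### 5.3 Proof of Theorem 5.1

Fix $x$ with $\mathcal L(x)=1$ and $K_\Gamma(x)>0$. We will find a random split with $N(x)$ large that cuts little of $M$. Since $M$ will depend on the split, the split has to be chosen first.

**Choosing a scale.** In each part $C$, let $z_i=\pm(x_i-\text{median of }x\text{ on }C)$. Choose the sign so that the positive values carry at least half of $\sum_{i\in C}z_i^2$. We ignore parts on which $x$ is constant. Order the positive values as $z_{(1)}\ge z_{(2)}\ge\cdots$, and let $w_C$ be an index $j$ that maximizes $jz_{(j)}^2$. Put
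$$\Delta_C=z_{(w_C)},\qquad U_C=w_C\Delta_C^2,\qquad U=\sum_CU_C .$$
Then $1\le w_C\le|C|/2$ and $z_{(j)}^2\le U_C/j$. Therefore
$$K_\Gamma(x)\le2(1+\ln n)\,U\le4\Lambda U. \tag{3}$$

**Selecting the parts.** Let $\mathcal F$ be spanned by the vectors $f$, $xf$ and $x^2f$, where $f$ is in the range of $S$ and products are coordinatewise. Then $\dim\mathcal F\le3k$. Given a family of selected parts, put $\nu_j=\eta+w_C/|C|$ if $j$ is in a selected part $C$, and $\nu_j=\eta$ otherwise. For $j$ in a selected part $C$, define
$$\sigma_j=\frac{w_C}{|C|}\max_{0\ne f\in\mathcal F}\frac{|f_j|}{\sum_i\nu_i|f_i|},\qquad r_C=\sum_{j\in C}\sigma_j .$$

**Claim 5.6.** *There is a family with $\sum U_C\ge U/2$ in which every part has $r_C\le6k\Lambda\,U_C/U$.*

*Proof.* Start with all the parts, and repeatedly remove one that violates the bound. Let $a_j\in\mathcal F^*$ be evaluation at $j$. Let $\Phi(\nu)$ be the volume of the zonotope $\sum_j[0,\nu_j]a_j$, in any fixed Euclidean structure. This function is positive, monotone, and homogeneous of degree $\dim\mathcal F$. All weights stay in $[\eta,2]$, so $\ln\Phi$ drops by at most $3k\ln(2/\eta)=3k\Lambda$ in total.

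Let $V_j$ be the volume of the projection of the zonotope along $a_j$. Then $\Phi$ is affine in $\nu_j$, with slope $\|a_j\|V_j$. The values of a functional $f\in\mathcal F$ on the zonotope fill an interval of length $\sum_i\nu_i|f_i|$. So if $f_j\ne0$, every chord parallel to $a_j$ has length at most $\|a_j\|\sum_i\nu_i|f_i|/|f_j|$. It follows that
$$\Phi\le\|a_j\|V_j\sum_i\nu_i|f_i|/|f_j| .$$
Thus lowering $\nu_j$ to $\eta$ multiplies $\Phi$ by at most $1-\sigma_j$.

Lowering one weight can only increase the other $\sigma_j$, so removing $C$ multiplies $\Phi$ by at most $e^{-r_C}$. The values $r_C$ at the times of removal therefore sum to at most $3k\Lambda$. Hence the removed parts have $\sum U_C\le U/2$. □

**Choosing the thresholds.** Fix this family and a part $C$ in it, and write $w=w_C$ and $\Delta=\Delta_C$. Call $\theta\in(0,\Delta)$ *admissible* if
$$|\theta-z_j|\ge\frac{\Delta}{8n}\ \text{ for all }j\in C,\qquad\text{and}\qquad\sum_{j\in C}\frac{\sigma_j}{|\theta-z_j|}\le\frac{16\Lambda r_C}{\Delta}.$$
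The first condition excludes measure at most $\Delta/4$. On the remaining set, each function $1/|\theta-z_j|$ has integral at most $2\ln(8n)+1\le4\Lambda$. By Markov's inequality, the second condition excludes at most another $\Delta/4$.

Let $\alpha(\theta)$ be the fraction of the admissible set that lies below $\theta$. Draw $\theta$ with distribution function $F(\theta)=(n^{\alpha(\theta)}-1)/(n-1)$, and let $C^+=\{i\in C:z_i>\theta\}$. Doing this in each selected part defines our random split. Let $N$ be its Laplacian, and put $\pi_i=N_{ii}+\eta$.

We always have $w\le|C^+|\le|C|/2$. So $N_{ii}\ge w/|C|$ and $N_{ii}\ge\Pr[\theta<z_i]/2$ for $i\in C$. In particular $\pi\ge\nu$ and $\pi(V)\ge1$. At any $\theta<z_i$, the density of the threshold is at most $\frac{2\ln n}{\Delta}\big(F(\theta)+\frac1{n-1}\big)\le8\Lambda\pi_i/\Delta$. Consequently
$$\mathbb E\left[\frac{\mathbf 1(\theta<z_i)}{z_i-\theta}\right]\le\frac{32\Lambda^2\pi_i}{\Delta}. \tag{4}$$
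The split always separates $w$ vertices with $z_i\ge\Delta$ from at least $|C|/2$ vertices with $z_j\le0$. So each selected part contributes at least $U_C/2$ to $N(x)$, and
$$N(x)\ge U/4. \tag{5}$$

**Bounding the cut.** Take $M$ from Lemma 5.5 for these weights $\pi$. Let $D_{ij}=M_{ij}(x_i-x_j)^2$ and $d_i=\sum_j\pi_jD_{ij}$. Each row of $D$ is nonnegative and lies in $\mathcal F$. Since $\pi\ge\nu$, the definition of $\sigma_j$ gives $\frac{w}{|C|}D_{ij}\le\sigma_jd_i$ for $j\in C$.

If $i\in C^+$ and $j\in C^-$, then $(x_i-x_j)^2\ge(z_i-\theta)(\theta-z_j)$. Therefore
$$\frac1{|C|}\sum_{i\in C^+,\,j\in C^-}M_{ij}\le\frac1w\Big(\sum_{i\in C^+}\frac{d_i}{z_i-\theta}\Big)\Big(\sum_{j\in C^-}\frac{\sigma_j}{\theta-z_j}\Big).$$
By admissibility and (4), the expectation is at most $512\Lambda^3\frac{r_C}{U_C}\sum_{i\in C}\pi_id_i$. We sum over the selected parts, using Claim 5.6 and Lemma 5.5(a) and (b):
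$$N\bullet M=\sum_iN_{ii}M_{ii}-2\sum_C\mathbb E\Big[\frac1{|C|}\sum_{i\in C^+,\,j\in C^-}M_{ij}\Big]\ \ge\ \sum_i\pi_iM_{ii}-2t-O\Big(\frac{\Lambda^4kt^2}{U}\Big).$$

On the other hand, Lemma 5.4 and Lemma 5.5(d) give $N\bullet G\le\sum_i\pi_iM_{ii}+t$. Lemma 5.5(c) and (5) give $N\bullet(G-M)\ge U/36-t$. Combining the three bounds,
$$\frac U{36}\le4t+O\Big(\frac{\Lambda^4kt^2}{U}\Big),$$
so $U=O(\Lambda^2t\sqrt k)$. Since $x$ was arbitrary, (3) yields
$$K_\Gamma\preceq O(\Lambda^3t\sqrt k)\,\mathcal L=O\big(\Lambda^4t\sqrt k/\lambda_{k+1}\big)\,L .$$
Substituting the value of $t$ proves the theorem. □

## 6 Conclusions

With between $2k$ and $O(k)$ parts and an exact solver, smoothing improves the factor of [1] from $k$ to $k^{1/2+o(1)}$ on lazy regular graphs with $\log(n/\lambda_2)=k^{o(1)}$. No other spectral filter has a better exponent. With a solver that only promises a fixed approximation ratio, smoothing gives no asymptotic improvement.

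Several questions remain. Theorems 4.1 and 5.1 do not cover fewer than $2k$ parts. In particular, they leave open the power of an exact solver that also tries all smaller numbers of parts and keeps the best result. Our lower bound weakens as the number of parts approaches $k^2$, while our upper bound does not improve. It would also be interesting to replace the factor $k^{o(1)}$ by a polylogarithm.

## A Constructing the Short-Range Kernel: Proof of Lemma 5.5

Let $\omega=S\pi$, so that $\omega\in[\eta,2]^V$ and $\omega(V)=\pi(V)$. Take an $\omega$-orthonormal basis with
$$\mathcal L\varphi_j=g_j^{-1}\,\mathrm{diag}(\omega)\varphi_j,\qquad\infty=g_1>g_2\ge\dots\ge g_n>0,$$
where $\varphi_1$ is constant. Since $\omega\le2$, the min-max principle gives $g_2\le1/\lambda_2$ and $g_{k+1}\le1$.

On vectors that sum to zero, $\sum_{j\ge2}g_j\varphi_j\varphi_j^T$ and $\mathcal L^\dagger$ have the same quadratic form, and $S$ preserves such vectors. So we may take
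$$v_i=\big(\sqrt{g_j}\,(S\varphi_j)_i\big)_{j\ge2}.$$
A variance is at most the mean squared distance to any fixed value, so (2) gives
$$1-\|S\varphi_j\|_\pi^2=\sum_{i,a}\pi_iS_{ia}\big(\varphi_j(a)-(S\varphi_j)_i\big)^2\le4/g_j . \tag{6}$$

The heat kernel $Y_r=\exp(-r\,\mathrm{diag}(\omega)^{-1}\mathcal L)$ is stochastic, with entries $\omega_b\sum_je^{-r/g_j}\varphi_j(a)\varphi_j(b)$. Define
$$f(g)=\int_0^te^{-r/g}\,dr=g(1-e^{-t/g}),\qquad H=\sum_jf(g_j)\varphi_j\varphi_j^T,\qquad M=SHS,$$
with $f(\infty)=t$. Then $H$ is nonnegative and every coordinate of $H\omega$ equals $t$. So $M$ is symmetric and nonnegative, and its rows lie in the range of $S$.

*Proof of (a).* Give each path $(i,a,b,j)$ the weight $\pi_iS_{ia}H_{ab}S_{bj}\pi_j$. The marginal on $(i,a)$ is $t\pi_iS_{ia}$. By (2), the first step therefore has energy at most $4t$, and so does the last. The middle step has energy
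$$\sum_{a,b}\omega_a\omega_bH_{ab}(x_a-x_b)^2=2\int_0^t\langle x,(I-Y_r)x\rangle_\omega\,dr\le2\int_0^tr\,\mathcal L(x)\,dr=t^2 .$$
The total is at most $3(8t+t^2)\le27t^2$. □

*Proof of (b).* The points $(\sqrt{g_j}\varphi_j(a))_{j\ge2}$ have $\omega$-mean zero and squared diameter at most $2/(4\lambda_2)$. Each $v_i$ lies in their convex hull. Hence $M_{ii}\le t/\omega(V)+\|v_i\|^2\le t+1/\lambda_2$, and $\eta\,\mathrm{Tr}M\le t+1$. □

*Proof of (c).* Write $x=x'+x''$, where $x'$ is the component on the $\varphi_j$ with $g_j\ge t$. Since $\mathcal L(x')\le1$, the Cauchy–Schwarz inequality gives
$$N(Sx')\le\sum_{j\ge2,\ g_j\ge t}g_jN(S\varphi_j)\le3\sum_{j\ge2}g_je^{-t/g_j}N(S\varphi_j)=3\,N\bullet(G-M).$$
By Jensen's inequality and (2), we have $\|Sx''\|_\pi^2\le\|x''\|_\omega^2\le t$ and $\|x-Sx\|_\pi^2\le4$. Also $N\preceq2\,\mathrm{diag}(\pi)$. So $N(x)\le3\big(N(Sx')+2t+8\big)$, and the claim follows because $t\ge8$. □

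*Proof of (d).* We cluster the coordinates with large $g_j$, and set the centers to zero in all the others.

Let $q(s)$ be the number of $j\ge1$ with $g_j>s$. Then $1\le q(s)\le k$ for $s\ge1$. Among the scales $k^{1/p}(2000\Lambda)^i$ with $0\le i\le p$, there are therefore two consecutive ones, $s$ and $s'=2000\Lambda s$, whose counts $q=q(s)$ and $q'=q(s')$ satisfy
$$q\le k^{1/p}q'\le sq' .$$
Note that $t\ge\Lambda s'$.

Apply Lemma 5.2 to $Y_{2\Lambda s}$, with rank $q$ and $\varepsilon=\lambda_2$. This is allowed because $e^{-2\Lambda}\cdot2n/\eta\le\lambda_2$. Call the result $\tilde Y$. Let $y_a'=(\sqrt{g_j}\varphi_j(a))_{2\le j\le q'}$, and let $y_i=\sum_aS_{ia}y_a'$ be the corresponding coordinates of $v_i$. Then
$$\sum_{a,b}\omega_a\tilde Y_{ab}\|y_a'-y_b'\|^2=2\sum_{j=2}^{q'}g_j\Big(1-\frac{e^{-2\Lambda s/g_j}}{1+\lambda_2}\Big)\le2q'(2\Lambda s+1).$$
By (6), we also have $\sum_{i,a}\pi_iS_{ia}\|y_i-y'_a\|^2\le4q'$. So the stochastic matrix $S\tilde Y$, which has rank at most $q$, satisfies
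$$\sum_{i,b}\pi_i(S\tilde Y)_{ib}\|y_i-y_b'\|^2\le(12+8\Lambda s)q'\le14\Lambda sq' .$$
Take the centers given by Lemma 5.3 and pad them with zeros. The resulting set $Z$ has
$$\sum_i\pi_i\,\mathrm{dist}(v_i,Z)^2+400|Z|\le168\Lambda sq'+600q+\sum_{j>q'}g_j\|S\varphi_j\|_\pi^2\le\frac{s'q'}4+\sum_{j>q'}g_j\|S\varphi_j\|_\pi^2 .$$

We compare this with $\sum_i\pi_iM_{ii}=\sum_jf(g_j)\|S\varphi_j\|_\pi^2$. For $j\le q'$, we have $f(g_j)\ge f(s')\ge s'/2$, and $\|S\varphi_j\|_\pi^2\ge1/2$ by (6). These terms pay for $s'q'/4$. For $j>q'$, we have $g_j-f(g_j)=g_je^{-t/g_j}\le s'e^{-\Lambda}\le t/n$ and $\|S\varphi_j\|_\pi\le1$. These terms pay for the remaining sum, up to an error of at most $t$. □
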